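# A BLACK-BOX REDUCTION FROM BEST-OF-BOTH-WORLDS TO STOCHASTIC REINFORCEMENT LEARNING WITH HEAVY-TAILED LINEAR LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Markov decision processes (MDPs) with horizon $H$, $T$ episodes, and transitions that are fixed and unknown but otherwise arbitrary. Mean losses are linear in known $d$-dimensional features, and losses have a bounded $\varepsilon$-th moment for a known $\varepsilon\in(1,2]$. We show that adversarial losses reduce to fixed, known losses. Take any learner that, for every known linear loss, has regret $R$ with high probability and uses at most $m$ policies in succession. Our first reduction turns it into an algorithm with regret $\mathrm{poly}(d,H,\log T)\,(T^{1/\varepsilon}+R+\sqrt{mT})$ against an adaptive adversary, observing only the trajectory and its total loss.

Our second reduction uses per-step losses and adds a *best-of-both-worlds* (BOBW) guarantee. It takes any stochastic learner that tolerates heavy-tailed martingale noise, run with failure probability $\exp(-\mathrm{poly}(d,H,\log T))$. It retains that learner's regret on every stochastic instance up to a logarithmic factor, and adds its worst-case regret to the adversarial bound.

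For linear MDPs with finitely many actions, we obtain one polynomial-time algorithm with regret $\mathrm{poly}(d,H,\log T)\,T^{1/\varepsilon}$ in the adversarial regime and $\mathrm{poly}(d,H,\log T)\,\Delta^{-1/(\varepsilon-1)}$ in the stochastic regime, where $\Delta$ is the smallest positive action gap. The exponents of $T$ and $\Delta$ are optimal. The polynomial factors are large, and their degrees depend on $\varepsilon$.

## 1 INTRODUCTION

When rare events carry much of the loss, a learner may be able to rely on only one finite moment, of order $\varepsilon\in(1,2]$. Bubeck et al. (2013) show that the optimal regret for bandits then has order $T^{1/\varepsilon}$ in the worst case and $\Delta^{-1/(\varepsilon-1)}\log T$ when the gap is $\Delta$.

The learner may also not know whether the mean losses are fixed or chosen by an adversary. A BOBW algorithm attains the fast rate in the first case and the worst-case rate in the second (Bubeck & Slivkins, 2012). For tabular MDPs, such algorithms exist for bounded losses (Jin et al., 2021; Dann et al., 2023b) and for heavy-tailed losses (Chen et al., 2026; Anonymous, 2027). The last of these works leaves function approximation open.

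Beyond the tabular case, the two regimes are understood very unevenly. Many classes of transitions are known to be learnable under a fixed loss, whereas adversarial losses have required new algorithms. For linear MDPs with bounded losses, the first $\sqrt T$ bound needs exponential time (Liu et al., 2024), and polynomial time was achieved only recently (Liu et al., 2026a; Kulkarni et al., 2026). These methods, like the tabular ones, build bonuses from the structure of the transitions. We ask whether this is necessary: *does a BOBW guarantee require anything about the transitions beyond access to a stochastic learner?*

Table 1: Comparison with earlier work on unknown transitions and bandit feedback.

| Work | Transitions | Losses | Adversarial rate | Fast stochastic rate |
|---|---|---|---|---|
| Chen et al. (2026) | Tabular | Heavy-tailed, with a sign condition | $T^{1/\varepsilon}$ | Yes |
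| Anonymous (2027) | Tabular | Heavy-tailed | $T^{1/\varepsilon}$ | Yes |
| Liu et al. (2026a); Kulkarni et al. (2026) | Linear MDP | Bounded, linear | $\sqrt T$ | No |
| Theorems 4.1 and 4.3 | Any, given base learners | Heavy-tailed, linear | $T^{1/\varepsilon}$ plus base costs | Inherited |
| Corollary 4.4 | Linear MDP | Heavy-tailed, linear | $T^{1/\varepsilon}$ | Yes |

**Challenges of a Black-box Reduction** A learner for a fixed loss acts as an optimization oracle, but an expensive one. Each call occupies real episodes, which the adversary can exploit, and costs about $\sqrt T$ in regret. Three ideas overcome this.

(i) *Steering.* We turn the learner into a procedure whose expected feature vector stays near a prescribed target, with a small cumulative distance, unless it proves the target infeasible. Each policy of the learner is mixed with earlier policies that cancel its displacement. A policy that cannot be cancelled instead advances an ellipsoid method, which can happen only $\widetilde{\mathcal O}(d^2)$ times.

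(ii) *Epochs that pay for themselves.* We run exponential weights over an outer approximation of the feasible features and hold $2d$ targets fixed during each epoch. An epoch ends with a cut or with a drift in the losses, and a faster inner update profits from the drift. Either event pays for restarting the steering procedures.

(iii) *Auditing through heavy tails.* A learner that tolerates heavy tails must do well for every mean vector that could be concealed by rare outcomes. Its past policies therefore certify their own near-optimality on a whole ellipsoid of mean vectors. Replaying them lets us check that the adversary's average loss remains in this ellipsoid.

**Main Results and Broader Implications** Theorem 4.1 reduces adversarial heavy-tailed linear losses to known losses. It gives the optimal exponent of $T$ when the base learner has $\widetilde{\mathcal O}(\sqrt T)$ regret and polylogarithmically many policy changes. Such learners are available for linear MDPs (Wang et al., 2021) and under more general eluder-type conditions (Xiong et al., 2024). For $\varepsilon\le3/2$, any PAC algorithm with quadratic dependence on the inverse accuracy suffices (Corollary 4.2). Theorem 4.3 adds the instance-dependent guarantee of a heavy-tailed stochastic learner. Corollary 4.4 gives, to our knowledge, the first BOBW guarantee for heavy-tailed MDPs with function approximation, and it allows several optimal actions.

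The generality has a price. Our dependence on the dimension is worse than that of the specialized algorithms in Table 1, our method is not a state-wise update, and we prove no intermediate bound for corrupted stochastic losses.

## 2 PRELIMINARIES

The MDP has $H$ layers, a fixed initial state, an arbitrary state space and a fixed unknown kernel $P$. Policies may be mixtures, whose component is drawn privately at the start of an episode. We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$. The learner knows a feature map $\phi(s,a)\in\mathbb B$.

**Learning Protocol** We follow the protocol of Anonymous (2027). Let $\mathbb E_t$ denote expectation given the history $\mathcal F_{t-1}$. Using this history, the learner chooses a policy and the environment chooses the law of a loss table $Y_t$. The entries of the table may depend on each other. Given the history, the table is independent of the randomness of the learner and of the transitions in episode $t$. The learner observes its trajectory $(s_{t,h},a_{t,h})_{h=1}^H$ and the losses along it.

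**Definition 2.1** (Heavy-tailed Linear Losses)**.** *For a known $\varepsilon\in(1,2]$ and $\mathcal F_{t-1}$-measurable vectors $\theta_t\in\mathbb B$,*
$$\mathbb E_t[Y_t(s,a)]=\langle\phi(s,a),\theta_t\rangle,\qquad \mathbb E_t|Y_t(s,a)|^\varepsilon\le1 .$$

Other known scales reduce to this one by division, and layer-dependent parameters by stacking. Tabular MDPs correspond to indicator features.

Let $x^\pi:=\mathbb E^\pi[\frac1H\sum_h\phi(s_h,a_h)]$ be the feature of a policy. The set $\mathcal K\subseteq\mathbb B$ of all such features is convex and unknown. Put $\mathrm{gap}_\theta(\pi):=\sup_{x\in\mathcal K}\langle x^\pi-x,\theta\rangle$. If $x_t$ is the feature of the mixture played in episode $t$, the regret is
$$\mathrm{Reg}_T:=H\sup_{x\in\mathcal K}\sum_{t=1}^T\langle x_t-x,\theta_t\rangle .$$
It is at most $2HT$, so our high-probability bounds also bound its expectation, up to an additive $2H$. In the *adversarial regime* the $\theta_t$ are arbitrary. In the *stochastic regime* they all equal one vector $\theta$.

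**Additional Notation** Let $q:=\varepsilon/(\varepsilon-1)\ge2$, $\iota:=10\log(2dHT)$ and $M:=T^{1/\varepsilon}$. The symbol $\mathrm{poly}_\varepsilon$ denotes a polynomial whose degree and coefficients depend only on $\varepsilon$. Let $Z_t:=\frac1H\sum_hY_t(s_{t,h},a_{t,h})$ and $\widetilde Z_t:=Z_t\mathbb 1\{|Z_t|\le M\}$. Given the history and the trajectory, $|Z_t|^\varepsilon$ has mean at most one by convexity. Under the same conditioning,
$$|\mathbb E[\widetilde Z_t-Z_t]|\le M/T,\qquad \mathbb E[\widetilde Z_t^2]\le M^2/T. \tag{1}$$

**Base Learners** A *run* is a maximal stretch of episodes in which a learner keeps the same policy.

**Definition 2.2** (Known-loss Learner)**.** *A learner $\mathcal L$ has cost $R$ if, when given any $z\in\mathbb B$ and $T$ episodes on $P$, its policies satisfy with probability at least $1-e^{-\iota}$*
$$\sum_{i=1}^T\mathrm{gap}_z(\pi_i)\le R\qquad\text{and}\qquad\sum_{\text{runs}}\sqrt{\text{length of the run}}\le R .$$

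With at most $m$ runs, the second sum is at most $\sqrt{mT}$.

**Definition 2.3** (Stochastic Learner)**.** *Feedback is $\theta$-stationary if, given the whole past and the current trajectory, the number reported for step $h$ has mean $\langle\phi(s_h,a_h),\theta\rangle$ and $\varepsilon$-th absolute moment at most $100^\varepsilon$. Its law is otherwise arbitrary. A learner $\mathcal S$ has profile $N(\cdot)$ at level $\delta$ if, for all $\|\theta\|\le100$ and all $\theta$-stationary feedback, $\sum_{i=1}^T\mathrm{gap}_\theta(\pi_i)\le N(\theta)$ with probability at least $1-\delta$.*

The constant $100$ only fixes a scale. We may pause a base learner without affecting its guarantee, because $P$ is fixed. We may also abandon it, because all the sums above are nondecreasing in time.

## 3 ALGORITHM

**Steering to a Target** Algorithm 1 receives a target $y\in2\mathbb B$. It keeps a pool of triples $(\pi_j,v_j,\rho_j)$, where $v_j$ estimates $x^{\pi_j}-y$ to within $\rho_j$. Define
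$$f(w):=\min_j\{\langle w,v_j\rangle+\rho_j\},\qquad \mathcal N:=\{w\in\mathbb B:f(w)\ge0\}.$$
The set $\mathcal N$ contains the directions that might still separate $y$ from $\mathcal K$. The procedure keeps an ellipsoid $z+D\mathbb B\supseteq\mathcal N$ and runs $\mathcal L$ on its center. To *cut along* a vector is to apply Lemma D.3 to this ellipsoid.

> **Algorithm 1** Steer$(y)$
>
> Start with the pool $\{(\text{any policy},0,3)\}$, with $(z,D)=(0,I)$, and with a copy of $\mathcal L$ on input $z$. Before each episode:
>
> 1. Let $\pi$ be the copy's next policy. Let $k$ be the number of episodes already played in its current run, and $\hat x$ the average of $\frac1H\sum_h\phi(s_h,a_h)$ over them (zero if $k=0$). Set
> $$v=\hat x-y,\quad \rho=5\iota/\sqrt{k+1},\quad \nu=\langle z,v\rangle+\rho,\quad \omega=\|D^\top v\|.$$
> 2. If $\omega\ge2d\nu$, add $(\pi,v,\rho)$ to the pool and cut along $v$; then cut along $-z$ while $\|z\|>1$, start a new copy of $\mathcal L$ on $z$, and go to step 1.
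> 3. Set $\kappa=\max_{\mathbb B}f$ and $\zeta=2\omega/\kappa$. Choose a distribution $p$ on the pool minimizing $\|v+\zeta\sum_jp_jv_j\|+\zeta\sum_jp_j\rho_j$.
> 4. Propose the mixture that plays $\pi$ with probability $1/(1+\zeta)$ and $\pi_j\sim p$ otherwise.
>
> If the proposal is executed and $\pi$ is drawn, pass the trajectory to the copy. If the sum of $\nu-2\rho$ over this copy's episodes reaches $R+1$, **return** $z$.

**Exponential Weights with Fixed Targets** Algorithm 2 keeps a convex body $\mathcal X\supseteq\mathcal K$ and an affine function $F$, such that $F(x)/\eta$ bounds the regret against $x$ divided by $H$. Its parameters are
$$E_1:=2^{16}d^4\iota^2R,\quad E:=2dE_1+7d\iota M,\quad L:=4000d^2E,\quad \eta:=2^{-14}/(dL).$$
Let $\mu$ and $\Sigma$ be the mean and covariance of the density proportional to $e^F$ on $\mathcal X$. Each epoch uses any vector $y$ and square matrix $W$ with
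$$\Sigma/200\preceq WW^\top\preceq\Sigma/100,\qquad\|W^{-1}(y-\mu)\|\le1/(32d). \tag{2}$$

> **Algorithm 2** Reduction for Adversarial Losses
>
> Set $\mathcal X=2\mathbb B$ and $F=0$. In each epoch:
>
> 1. Choose $y,W$ as in (2). Start Steer$(y+\xi We_i)$ for each $i\in[d]$ and $\xi\in\{\pm1\}$. Set $\widehat G=0$.
> 2. In episode $t$, set $a_t=\widehat G/L$. Draw $(i,\xi)$ with probability $p_t(i,\xi)=(1-\xi a_{t,i}/2)/(2d)$ and execute the proposal of that instance. Add $\hat g_t=\xi\widetilde Z_te_i/(2p_t(i,\xi))$ to $\widehat G$.
> 3. Repeat step 2 until $\|\widehat G\|\ge L$, an instance returns, or no episodes remain.
> 4. Replace $F$ by $F+\eta\Gamma$, where
> $$\Gamma(x):=\langle W^{-1}(y-x),\widehat G\rangle+30E\,(F(y)-F(x))+110dE-\frac{\|\widehat G\|^2}{4dL}. \tag{3}$$
> 5. If the instance with target $y'$ returned $z$, intersect $\mathcal X$ with $\{x:\langle z,x-y'\rangle\ge0\}$.

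**Auditing a Stochastic Learner** Algorithm 3 shows $\mathcal S$ predicted losses in place of real ones. The predictions come from a weighted, truncated regression. Let $\lambda:=2H\iota$, $\Lambda_0:=\lambda I$ and $w_i(\phi):=\|\phi\|_{\Lambda_{i-1}^{-1}}$. If the $i$-th episode of $\mathcal S$ has features $\phi_h$ and real losses $Y_h$, put
$$X_i:=\sum_hw_i(\phi_h)^{q-2}\phi_h\phi_h^\top,\qquad \psi_i:=\sum_hw_i(\phi_h)^{q-2}\phi_hY_h\mathbb 1\{|Y_h|\le w_i(\phi_h)^{1-q}\}, \tag{4}$$
omitting terms with $\phi_h=0$. Let $\Lambda_i:=\Lambda_{i-1}+X_i$, and let $\hat\theta_i$ be the projection of $\Lambda_i^{-1}\sum_{j\le i}\psi_j$ onto $\mathbb B$ in the $\Lambda_i$-norm.

To *advance* is to execute the next policy $\pi_i$ of $\mathcal S$, report the numbers $\langle\phi_h,\hat\theta_{i-1}\rangle$ to $\mathcal S$, and update the regression. Set
$$b:=32H(d\iota)^{3/2},\qquad\beta:=(143b)^qd\iota,\qquad\delta:=e^{-\beta-2d\iota}. \tag{5}$$
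We run $\mathcal S$ at level $\delta$ and assume a known bound $\bar N\ge\sup_\theta N(\theta)$.

> **Algorithm 3** Best-of-both-worlds Reduction
>
> Advance $n_0=\lceil2\iota\rceil$ times. Then, for each phase $n=n_0,2n_0,4n_0,\dots$:
>
> 1. Raise an alarm if $\|\hat\theta_n-\hat\theta_i\|_{\Lambda_i}>2b$ for some $0\le i<n$. Set $\Psi=0$.
> 2. Until $\mathcal S$ has played $2n$ episodes, draw a uniform sign $\xi_t$ in each episode. If $\xi_t=1$, advance. Otherwise draw $i$ uniformly from $[n]$, *replay* $\pi_i$, evaluate (4) on this new episode to get $X_i',\psi_i'$, and add $\psi_i'-X_i'\hat\theta_n$ to $\Psi$.
> 3. After each episode, raise an alarm if (a) $\|\Psi\|_{\Lambda_n^{-1}}>5b$, (b) the phase is unfinished after $4n$ episodes, or (c) the sum of $\xi_t\widetilde Z_t$ over all phases exceeds $2\bar N+8\iota M$.
>
> After an alarm, run Algorithm 2 on all remaining episodes.

**Computation** Apart from calling the base learners, the algorithms use linear algebra, the convex programs in step 3 of Algorithm 1, and the moment estimates (2). The latter can be obtained by log-concave sampling (Lovász & Vempala, 2007). All of this takes polynomial time under the usual real-arithmetic convention for convex programs.

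## 4 ANALYSIS

**Theorem 4.1** (Adversarial Losses Reduce to Known Losses)**.** *Under Definition 2.1, let $\mathcal L$ have cost $R$. With probability at least $1-1/(2T)$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T=\mathcal O\big(Hd^5\iota^2\,T^{1/\varepsilon}+Hd^9\iota^3R\big).$$
*It uses only the trajectory and the total loss of each episode.*

**Corollary 4.2** (PAC Learners Suffice)**.** *Suppose that for some $C,k\ge1$, every $z\in\mathbb B$ and every $\alpha\in(0,1)$, an algorithm uses at most $C\alpha^{-k}$ episodes and returns a policy with $\mathrm{gap}_z\le\alpha$ with probability at least $1-e^{-\iota}$. Then Theorem 4.1 applies with $R=\mathcal O(C^{1/(k+1)}T^{k/(k+1)})$. If $k=2$ and $\varepsilon\le3/2$, the resulting exponent of $T$ is $1/\varepsilon$.*

*Proof.* Run the algorithm and then keep its output. This has cost at most $2C\alpha^{-k}+\alpha T+\sqrt T$. Take $\alpha=(C/T)^{1/(k+1)}$ if $C<T$, and use the trivial cost $2T$ otherwise. □

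**Theorem 4.3** (BOBW Guarantee)**.** *Under Definition 2.1, let $\mathcal L$ have cost $R$, and let $\mathcal S$ have profile $N(\cdot)\le\bar N$ at the level $\delta$ in (5), for which $\log(1/\delta)=\mathrm{poly}_\varepsilon(d,H,\iota)$. In each regime, Algorithm 3 satisfies with probability at least $1-1/T$*
$$\mathrm{Reg}_T=\begin{cases}\mathcal O\big(Hd^5\iota^2\,T^{1/\varepsilon}+Hd^9\iota^3R+H\iota\bar N\big)&\text{in the adversarial regime},\\[2pt] \mathcal O\big(H\iota\,(1+N(\theta))\big)&\text{in the stochastic regime with parameter }\theta .\end{cases}$$

Noiseless feedback is stationary. Hence a stochastic learner with at most $m$ runs can also serve as $\mathcal L$, with $R=\bar N+\sqrt{mT}$, and one base learner then suffices.

In a *linear MDP* (Jin et al., 2020), for each layer and each function $|V|\le1$ on the next layer there is a vector $u$ with $\|u\|\le\sqrt d$ and $\mathbb E[V(s')\mid s,a]=\langle\phi(s,a),u\rangle$. In the stochastic regime, let $\Delta$ be the infimum of the positive values of $Q^\star(s,a)-V^\star(s)$.

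**Corollary 4.4** (Linear MDPs)**.** *For linear MDPs with finitely many actions and losses as in Definition 2.1, one polynomial-time algorithm has, with probability at least $1-1/T$, regret at most $\mathrm{poly}_\varepsilon(d,H,\iota)\,T^{1/\varepsilon}$ in the adversarial regime and at most $\mathrm{poly}_\varepsilon(d,H,\iota)\,\Delta^{-1/(\varepsilon-1)}$ in the stochastic regime. It needs neither $\Delta$ nor a simulator.*

The exponents of $T$ and $\Delta$ are optimal already for two-armed bandits (Bubeck et al., 2013).

*Proof Sketch of Theorems 4.1 and 4.3.* Steering lets us treat each target as a playable point, at a total error of at most $E$ per epoch. The function $\Gamma$ in (3) then bounds the epoch's regret against every comparator. Its second term covers the estimation error for distant comparators, and its last term is the profit from the drift. Each completed epoch decreases $\int_{\mathcal X}e^F$, through either this profit or a cut. This bounds $F$ on $\mathcal K$, however many epochs occur.

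For Theorem 4.3, a change of measure shows that the average of the first $n$ policies of $\mathcal S$ is nearly optimal for every parameter close to $\hat\theta_n$. Alarm (a) keeps the real losses that close. A completed phase leaves negative regret against poor comparators, which covers the uncertainty at the start of the next phase. Appendices B and C give the full proofs.

## 5 CONCLUSION

With fixed transitions and known loss features, adversarial robustness can be added to a stochastic learner from outside, even under heavy tails. It remains open to find the optimal dependence on $d$, to decide whether rare policy changes are necessary when $\varepsilon>3/2$, and to cover corrupted stochastic losses.

## A ADDITIONAL LITERATURE REVIEW

**General Frameworks and Reductions** Liu et al. (2025; 2026b) treat fixed transitions with adversarial rewards through decision-estimation coefficients. Their results reach beyond linear MDPs, but they do not give a polynomial-time reduction to an existing learner. Dann et al. (2023a) obtain BOBW bounds from a stable *adversarial* learner. Wei & Luo (2021) start from optimistic stochastic learners, and their bounds grow with the amount of non-stationarity. For heavy tails, Zhao et al. (2025) give BOBW linear bandit algorithms, and Huang et al. (2023) treat stochastic linear MDPs.

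**Sources of Our Techniques** Online learning through an optimization oracle is studied by Kakade et al. (2009). Hazan et al. (2018) use the ellipsoid method to either decompose a target or separate it, and Miryoosefi et al. (2019) match features using a reinforcement learning oracle. Steering adds control of the features played *during* the oracle calls. Algorithm 2 combines the exploration scheme of Abernethy et al. (2008), the entropic barrier (Bubeck & Eldan, 2015), approximate centroid cuts (Bertsimas & Vempala, 2004), and an optimistic bias in the spirit of Lee et al. (2020).

Testing against a reserve of negative regret comes from Bubeck & Slivkins (2012), Auer & Chiang (2016) and Lee et al. (2021). Replays appear in Chen et al. (2019). The weights in (4) are a form of online Lewis weights (Woodruff & Yasuda, 2023). Lemma C.2 uses the rare-outcome construction from the lower bounds of Bubeck et al. (2013) to prove an upper bound.

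## B PROOFS FOR THE ADVERSARIAL REDUCTION

### B.1 PROOF OF THE MAIN RESULT

We use two lemmas, proved in Sections B.2 and B.3.

**Lemma B.1** (Steering)**.** *Let $y\in2\mathbb B$. Suppose the proposal of Steer$(y)$ is executed in each episode with a predictable probability of at least $1/(4d)$. With probability at least $1-53d^2T^2e^{-\iota}$:*

*(a) any returned $z$ satisfies $\mathcal K+\mathbb B/T\subseteq\{x:\langle z,x-y\rangle\ge0\}$;*

*(b) the features $x_t'$ of all its proposals, executed or not, satisfy $\sum_t\|x_t'-y\|\le E_1$.*

**Lemma B.2** (One Epoch)**.** *With probability at least $1-1/(2T)$, every epoch satisfies $\mathcal K+\mathbb B/T\subseteq\mathcal X$ before and after its cut, and $\sum_{t\in\text{epoch}}\langle x_t-x,\theta_t\rangle\le\Gamma(x)$ for all $x\in\mathcal K$.*

Write $|u|_\Sigma:=\|\Sigma^{-1/2}u\|$. Condition (2) and Lemma D.4(c) give
$$\|W^{-1}\Sigma^{1/2}\|\le15,\quad |y-\mu|_\Sigma\le\frac1{320d},\quad|y\pm We_i-\mu|_\Sigma\le\frac19,\quad|F(y)-F(\mu)|\le\frac1{25}. \tag{6}$$
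By Lemma D.4(a), every target therefore lies in $\mathcal X\subseteq2\mathbb B$. A returned $z$ is nonzero, since $z=0$ gives $\nu-2\rho<0$.

*Proof of Theorem 4.1.* We track $\Phi:=\int_{\mathcal X}e^F$. Fix an epoch and let $X$ have density $e^F/\Phi$ on $\mathcal X$. Since $\|\hat g_t\|\le2dM\le E$, we have $\|\widehat G\|\le L+E$. By (2), (3), (6) and Lemma D.4(c),
$$\Gamma(\mu)\le\frac{L+E}{32d}+\frac65E+110dE-\frac{\|\widehat G\|^2}{4dL}\le\frac L{16d}-\frac{\|\widehat G\|^2}{4dL},$$
$$\|\Sigma^{1/2}\nabla\Gamma\|\le15(L+E)+330dE\le16L .$$
Apply Lemma D.4(b) and use $4\eta(16L)^2=L/(16d)$. This gives
$$\log\mathbb Ee^{\eta\Gamma(X)}\le\eta\Big(\frac L{8d}-\frac{\|\widehat G\|^2}{4dL}\Big),\qquad \log\mathbb Ee^{2\eta\Gamma(X)}\le\frac{3\eta L}{8d}\le2^{-14}. \tag{7}$$

If the epoch ends without a cut and with $\|\widehat G\|\ge L$, the first bound shows that $\Phi$ decreases. If it ends with a cut, the retained half-space has probability at most $1-1/e+1/9\le3/4$ by (6) and Lemma D.4(a). By Cauchy–Schwarz and (7), $\Phi$ is then multiplied by at most $(\frac34\exp(2^{-14}))^{1/2}<1$. Only the last epoch can end in another way, and it multiplies $\Phi$ by at most $e$. So finally $\Phi\le e\,\mathrm{vol}(2\mathbb B)$.

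Work on the event of Lemma B.2 and fix $x\in\mathcal K$. Since $F$ is affine, Jensen's inequality on $x+\mathbb B/T$ gives $\Phi\ge e^{F(x)}\mathrm{vol}(\mathbb B/T)$. As $F/\eta$ is the sum of the functions $\Gamma$,
$$\sum_t\langle x_t-x,\theta_t\rangle\le\frac{F(x)}\eta\le\frac{1+d\log(2T)}\eta=\mathcal O(d^4\iota E).$$
Substituting $E$ proves the theorem. The same argument applies when fewer than $T$ episodes are played. □

The sampling problems in (2) have polynomial size. The body $\mathcal X$ lies between balls of radii $1/T$ and $2$. Lemma D.4(c), applied on the inner ball, gives $\|\Sigma^{-1/2}\|\le T(8\|\nabla F\|+7d)$. Each epoch thus multiplies $1+\|\nabla F\|$ by at most a polynomial factor, so its logarithm stays polynomially bounded.

### B.2 BOUNDING THE STEERING ERROR

*Proof of Lemma B.1.*

**Step 1: Few Restarts** The inclusion $\mathcal N\subseteq z+D\mathbb B$ holds initially. When $(\pi,v,\rho)$ joins the pool, each $w$ in the new $\mathcal N$ satisfies $\langle w-z,v\rangle\ge-\nu\ge-\omega/(2d)$. Here $v\ne0$, since otherwise $\omega=0<2d\nu$. When $\|z\|>1$, each $w\in\mathbb B$ satisfies $\langle w-z,-z\rangle\ge0$. Both kinds of cut therefore preserve the inclusion.

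Since $\|v_j\|\le3$ and $\rho_j\ge1/T$, the set $\mathcal N$ always contains $\mathbb B/(3T)$. By Lemma D.3 there are at most $24d^2\log(3T)$ cuts. The number of copies of $\mathcal L$ is thus at most $\min\{25d^2\iota,\,49d^2T\}$.

We assume that every copy satisfies Definition 2.2. By Lemma D.1 with $c=\sqrt k$ and a union bound over runs and $k$, we may also assume $\|\hat x-x^\pi\|\le\rho$ at all times. These assumptions fail with probability at most $(49d^2T+2T^2)e^{-\iota}$.

**Step 2: The Returned Direction** Each episode of a copy has $\langle z,x^\pi-y\rangle\ge\nu-2\rho$. Suppose the copy returns after $n\le T$ episodes. Its regret is at most $R$, so $n\inf_{x\in\mathcal K}\langle z,x-y\rangle\ge1$. Since $\|z\|\le1$, this proves (a).

**Step 3: One Proposal** At step 3 of the algorithm, $0\le\omega<2d\nu$. Let $w^*$ maximize the concave function $f$ on $\mathbb B$. Then $\kappa\ge f(0)>0$, so $w^*\in\mathcal N$. Every $w\in\mathcal N$ satisfies $|\langle w-z,v\rangle|\le\omega$. We claim that
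$$\langle w,v\rangle\le\langle z,v\rangle+\omega+2\omega\,(1-f(w)/\kappa)\qquad\text{for all }w\in\mathbb B. \tag{8}$$
This is immediate if $f(w)\ge0$. Otherwise put $\tau=\kappa/(\kappa-f(w))$. By concavity, $w'=(1-\tau)w^*+\tau w$ lies in $\mathcal N$. Now (8) follows from $\langle w,v\rangle=\langle w^*,v\rangle+\langle w'-w^*,v\rangle/\tau$.

By the minimax theorem and (8),
$$\min_p\Big\{\Big\|v+\zeta\sum_jp_jv_j\Big\|+\zeta\sum_jp_j\rho_j\Big\}=\max_{w\in\mathbb B}\{\langle w,v\rangle+\zeta f(w)\}\le\langle z,v\rangle+3\omega .$$
The estimates $v$ and $v_j$ have errors at most $\rho$ and $\rho_j$. Hence
$$\|x_t'-y\|\le\frac{\rho+\langle z,v\rangle+3\omega}{1+\zeta}\le\frac{7d\,\nu}{1+\zeta}. \tag{9}$$

**Step 4: Summation** We have $0<\nu\le3+5\iota\le8\iota$. The radii $\rho$ sum to at most $10\iota\sqrt n$ over a run of length $n$, and so to at most $10\iota R$ over one copy. By the return rule, the sum of $\nu$ over the episodes of one copy is at most $R+1+20\iota R+8\iota\le30\iota R$.

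In each episode, the current copy plays with probability at least $1/(4d(1+\zeta))$. By the scalar case of Lemma D.2, except with probability $2e^{-\iota}$,
$$\sum_t\frac{\nu_t}{4d(1+\zeta_t)}\le2\cdot25d^2\iota\cdot30\iota R+16\iota^2\le1516d^2\iota^2R .$$
With (9), this gives $\sum_t\|x_t'-y\|\le28\cdot1516\,d^4\iota^2R\le E_1$. □

### B.3 BOUNDING THE REGRET OF AN EPOCH

*Proof of Lemma B.2.* Since $\|a_t\|<1$, all selection probabilities are at least $1/(4d)$. Apply Lemma B.1 to each of the at most $2dT$ instances. Part (a) gives $\mathcal K+\mathbb B/T\subseteq\mathcal X$ throughout.

Fix an epoch, let all sums range over it, and put $g_t:=W^\top\theta_t$. The average target under $p_t$ is $y-Wa_t/(2d)$. Part (b) and (1) give
$$\sum_t\|x_t-y+Wa_t/(2d)\|\le E,\qquad\sum_t\|\mathbb E_t\hat g_t-g_t\|\le d(E_1+M). \tag{10}$$
Also $\|\hat g_t\|\le2dM$ and $\sum_t\mathbb E_t\|\hat g_t\|^2\le(2dM)^2$. Apply Lemma D.1 to $\hat g_t$, to $\langle a_t,\hat g_t\rangle$ and to $\|\hat g_t\|^2$. Except with probability $6e^{-\iota}$,
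$$\Big\|\widehat G-\sum_tg_t\Big\|\le E,\qquad\Big|\sum_t\langle a_t,\hat g_t-g_t\rangle\Big|\le E,\qquad\sum_t\|\hat g_t\|^2\le E^2 . \tag{11}$$
Allowing failure probability $e^{-\iota}$ for each computation of (2), the total failure probability is at most $113d^3T^3e^{-\iota}\le1/(2T)$.

Expanding $\|\widehat G\|^2$ gives $2L\sum_t\langle a_t,\hat g_t\rangle=\|\widehat G\|^2-\sum_t\|\hat g_t\|^2$. So (10) and (11) imply
$$\begin{aligned}\sum_t\langle x_t-x,\theta_t\rangle&\le E+\Big\langle W^{-1}(y-x),\sum_tg_t\Big\rangle-\frac1{2d}\sum_t\langle a_t,g_t\rangle\\&\le\langle W^{-1}(y-x),\widehat G\rangle+E\|W^{-1}(y-x)\|+2E-\frac{\|\widehat G\|^2}{4dL}.\end{aligned}$$
For $x\in\mathcal K\subseteq\mathcal X$, Lemma D.4(c) and (6) give
$$\|W^{-1}(y-x)\|\le15|x-\mu|_\Sigma+\tfrac1{32}\le30(F(y)-F(x))+107d .$$
Combining the last two displays yields the bound $\Gamma(x)$. □

## C PROOFS FOR THE BEST-OF-BOTH-WORLDS REDUCTION

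### C.1 PROOF OF THE MAIN RESULT

Let $\bar x_n:=\frac1n\sum_{i\le n}x^{\pi_i}\in\mathcal K$ and $\epsilon_n:=(\bar N+2)/n$, and define
$$\mathcal C_n:=\{\theta:\|\theta\|\le41,\ \|\theta-\hat\theta_i\|_{\Lambda_i}\le142b\text{ for all }0\le i<n\}.$$
Within phase $n$, let $\Xi$ be the running sum of $\theta_t-\hat\theta_n$. A phase has at most $4n$ episodes, so $\|\Xi\|\le8n$. The next three lemmas are proved in Sections C.2 and C.3.

**Lemma C.1** (Regression)**.** *In the stochastic regime, with probability at least $1-2e^{-\iota}$, $\|\hat\theta_i-\theta\|_{\Lambda_i}\le b$ for all $i$.*

**Lemma C.2** (Certificates)**.** *In either regime, with probability at least $1-e^{-\iota}$,*
$$\langle\bar x_n-x,\theta'\rangle\le\epsilon_n\qquad\text{for all }n,\ x\in\mathcal K,\ \theta'\in\mathcal C_n. \tag{12}$$
*For each fixed $\theta$, with probability at least $1-e^{-\iota}$, $\sum_{i\le n}\mathrm{gap}_\theta(\pi_i)\le N(\theta)$ whenever $\theta\in\mathcal C_n$.*

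**Lemma C.3** (Replay Test)**.** *In either regime, with probability at least $1-6dTe^{-\iota}$, at all times in all phases*
$$\|\Psi\|_{\Lambda_n^{-1}}\le b+\|\Xi/n\|_{\Lambda_n},\qquad\|\Xi/n\|_{\Lambda_n}\le4\|\Psi\|_{\Lambda_n^{-1}}+8b .$$

*Proof of Theorem 4.3.* There are at most $\log_2T$ phases. In phase $n$, $x_t$ is the midpoint of $\bar x_n$ and the feature of the next policy of $\mathcal S$. Hence $\mathbb E_t[\xi_tZ_t]=\langle x_t-\bar x_n,\theta_t\rangle$. By (1) and Lemma D.1, except with probability $2e^{-\iota}$, at all times
$$\Big|\sum_t\xi_t\widetilde Z_t-\sum_t\langle x_t-\bar x_n,\theta_t\rangle\Big|\le4\iota M, \tag{13}$$
where $n$ denotes the phase containing $t$. We work on this event, the events of the three lemmas, and the two further events below. Together they fail with probability less than $1/(2T)$.

**The Stochastic Regime** By Lemma C.1 and $\Lambda_i\preceq\Lambda_n$, step 1 raises no alarm, and $\theta\in\mathcal C_n$ for all $n$. Lemma C.2 then gives $\sum_i\mathrm{gap}_\theta(\pi_i)\le N(\theta)$.

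Also $\|\Xi/n\|_{\Lambda_n}\le4b$, so Lemma C.3 excludes alarm (a). By Hoeffding's inequality, alarm (b) has probability at most $e^{-n/2}\le e^{-\iota}$ in each phase.

Let $r_t$ be half the gap of the next policy of $\mathcal S$ in episode $t$. By Lemma D.2, $\sum_tr_t\le2N(\theta)+4\iota$ except with probability $2e^{-\iota}$. Since $\langle x_t-\bar x_n,\theta\rangle\le r_t$, inequality (13) excludes alarm (c).

So no alarm occurs. The initial episodes contribute at most $N(\theta)$ to $\mathrm{Reg}_T/H$, and the later advances contribute $\sum_tr_t$. The replays of phase $n$ contribute at most $4n\cdot\frac12N(\theta)/n=2N(\theta)$. This proves the stochastic bound.

**The Adversarial Regime** Theorem 4.1 covers the episodes after an alarm. The initial episodes and an episode that triggers an alarm contribute at most $2n_0+2$ to $\mathrm{Reg}_T/H$. Consider the remaining episodes and fix $x\in\mathcal K$. By (13) and the absence of alarm (c),
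$$\sum_t\langle x_t-\bar x_n,\theta_t\rangle\le2\bar N+12\iota M .$$
It remains to bound $\sum_t\langle\bar x_n-x,\theta_t\rangle$.

Take a phase $n$ that passed step 1 and has $\tau_n$ of these episodes. Then $\mathcal C_n$ contains every $\theta'$ with $\|\theta'\|\le41$ and $\|\theta'-\hat\theta_n\|_{\Lambda_n}\le140b$. In particular, (12) gives
$$\gamma_n:=\langle x-\bar x_n,\hat\theta_n\rangle+\epsilon_n\ge0 .$$
Lemma C.3 and the absence of alarm (a) give $\|\Xi/n\|_{\Lambda_n}\le28b$. Thus $\hat\theta_n+5\Xi/n\in\mathcal C_n$, and (12) yields $\langle\bar x_n-x,\Xi\rangle\le n\gamma_n/5$. Therefore
$$\sum_{t\in\text{phase }n}\langle\bar x_n-x,\theta_t\rangle\le\tau_n(\epsilon_n-\gamma_n)+\frac{n\gamma_n}5\le4(\bar N+2)-\Big(\tau_n-\frac n5\Big)\gamma_n . \tag{14}$$

Suppose phase $2n$ also passed step 1. Then $\hat\theta_{2n}$ and $2\hat\theta_n-\hat\theta_{2n}$ both lie in $\mathcal C_n$. Applying (12) to each gives
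$$\langle\bar x_n-\bar x_{2n},\hat\theta_{2n}\rangle\le\epsilon_n,\qquad\langle x-\bar x_n,\hat\theta_{2n}\rangle\le2\gamma_n-\epsilon_n .$$
Adding them shows $\gamma_{2n}\le2\gamma_n+\epsilon_{2n}$.

Every phase before the last has $\tau_n\ge n$, so its final term in (14) is at most $-\frac45n\gamma_n$. If the last phase is $2n$, its final term is at most $\frac25n\gamma_{2n}\le\frac45n\gamma_n+\bar N+2$, and the preceding phase cancels the first summand. If the last phase is $n_0$, its final term is at most $n_0+\bar N+2$. Summing (14) over phases gives $\mathcal O(\iota(1+\bar N))$, uniformly in $x$. □

### C.2 BOUNDING THE ESTIMATION ERRORS

For one episode write $w_h=w_i(\phi_h)\le1$ and $\sigma_i:=\sum_hw_h^q\le H/\lambda\le1$. Given the trajectory, truncation at $w_h^{1-q}$ changes the mean of $Y_h$ by at most $w_h$ and leaves a second moment of at most $w_h^{2-q}$. The vector $w_h^{q-2}\phi_h$ has $\Lambda_{i-1}^{-1}$-norm $w_h^{q-1}$. In that norm, given the trajectory and for any $\theta'\in\mathbb B$, Cauchy–Schwarz gives
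$$\|\psi_i\|\le H,\quad\mathbb E\|\psi_i\|^2\le H\sigma_i,\quad\|\mathbb E\psi_i-X_i\theta_t\|\le\sigma_i,\quad\|X_i\theta'\|^2\le H\sigma_i. \tag{15}$$
The same bounds hold for a replay. Moreover $X_i\preceq HI$, $\Lambda_i\preceq(1+T)\lambda I$ and $\det\Lambda_i\ge(1+\sigma_i)\det\Lambda_{i-1}$. Hence
$$\sum_i\sigma_i\le2d\log(1+T)\le d\iota . \tag{16}$$

*Proof of Lemma C.1.* Let $S_n:=\sum_{i\le n}(\psi_i-X_i\theta)$. Take a net of $\mathbb B$ with radius $\frac12(\lambda(1+T))^{-1/2}$ and at most $e^{d\iota}$ points. For each net point $v$, apply Lemma D.1 to $\langle v,\psi_i\rangle\mathbb 1\{\|v\|_{\Lambda_{i-1}}\le2\}$, in the filtration that reveals each trajectory before its losses. By (15) and (16), we may take $c=2H\sqrt{d\iota}$, and we choose $u=2d\iota$. With probability at least $1-2e^{-\iota}$, all $n$ and all net points with $\|v\|_{\Lambda_n}\le2$ satisfy
$$\langle v,S_n\rangle\le12H(d\iota)^{3/2}+2d\iota .$$
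Every vector of unit $\Lambda_n$-norm is within $\Lambda_n$-distance $1/2$ of such a net point. Hence $\|S_n\|_{\Lambda_n^{-1}}\le28H(d\iota)^{3/2}$. Projection does not increase the error, so $\|\hat\theta_n-\theta\|_{\Lambda_n}\le\|S_n\|_{\Lambda_n^{-1}}+\sqrt\lambda\le b$. □

This proof uses only the conditional means and moments of the losses. It remains valid with any larger value in place of $\iota$.

*Proof of Lemma C.3.* Let $\bar X$ and $\bar\sigma$ be the sums over $i\le n$ of the expectations of $X_i$ and $\sigma_i$ under $\pi_i$, with $w_i$ held fixed. By Lemma D.2 and (16), except with probability $(2d+2)e^{-\iota}$, for all $n$,
$$\tfrac12\Lambda_n\preceq\lambda I+\bar X\preceq2\Lambda_n,\qquad\bar\sigma\le4d\iota . \tag{17}$$
These quantities are determined when phase $n$ starts.

We measure increments of $\Psi$ in the $\Lambda_n^{-1}$-norm. An episode replays a given index with probability $1/(2n)$. By (15), an increment has norm at most $2H$ and conditional second moment at most $4H\bar\sigma/(2n)$. Its conditional mean is within $\bar\sigma/(2n)$ of $\bar X(\theta_t-\hat\theta_n)/(2n)$. Put $u=\Xi/(2n)$, so that $\|u\|\le4$. Lemma D.1 with $c=6H\sqrt{d\iota}$ gives, except with probability $2e^{-\iota}$ per phase,
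$$\|\Psi-\bar Xu\|_{\Lambda_n^{-1}}\le18H\iota\sqrt{d\iota}+8d\iota\le b .$$
By (17),
$$\tfrac12\|u\|_{\Lambda_n}-4\sqrt\lambda\le\|\bar Xu\|_{\Lambda_n^{-1}}\le2\|u\|_{\Lambda_n}.$$
Since $4\sqrt\lambda\le b$, both claims follow. □

### C.3 THE CHANGE OF MEASURE

*Proof of Lemma C.2.* Fix $\|\theta\|\le41$. For step $h$ of the $i$-th episode of $\mathcal S$, put $e_{i,h}:=\langle\phi_{i,h},\theta-\hat\theta_{i-1}\rangle$ and $p_{i,h}:=(|e_{i,h}|/84)^q\le1/4$.

Consider a modified experiment in which, with probability $p_{i,h}$ and using an independent coin, we add $e_{i,h}/p_{i,h}$ to the number reported to $\mathcal S$. The added variable has mean $e_{i,h}$ and $L^\varepsilon$-norm at most $84$, because $1/\varepsilon+1/q=1$. The modified feedback is therefore $\theta$-stationary. If $\mathcal S$ is abandoned, continue it with noiseless feedback.

Let $n^*$ be the first $n$ with $\sum_{i\le n}\mathrm{gap}_\theta(\pi_i)>N(\theta)$. The two experiments coincide until the first addition. Definition 2.3 thus gives, with the expectation taken in the actual experiment,
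$$\delta\ge\mathbb E\Big[\mathbb 1\{n^*<\infty\}\prod_{i\le n^*,\,h}(1-p_{i,h})\Big].$$
Since $1-p_{i,h}\ge\exp(-|e_{i,h}|^q)$, we obtain
$$\mathbb P\Big(\exists n:\ \sum_{i\le n}\mathrm{gap}_\theta(\pi_i)>N(\theta),\ \sum_{i\le n,\,h}|e_{i,h}|^q\le\beta\Big)\le e^\beta\delta=e^{-2d\iota}. \tag{18}$$

If $\theta\in\mathcal C_n$, then $|e_{i,h}|\le142b\,w_i(\phi_{i,h})$ for $i\le n$. By (16), the vector $(e_{i,h})$ has $\ell_q$-norm at most $142b(d\iota)^{1/q}\le\beta^{1/q}-1$. This proves the second claim.

For the first claim, apply (18) to a $1/(HT)$-net of $41\mathbb B$ with at most $e^{d\iota}$ points. Moving $\theta'\in\mathcal C_n$ to its nearest net point increases the $\ell_q$-norm by at most $1$ and changes the sum of gaps by at most $2$. Hence $\sum_{i\le n}\mathrm{gap}_{\theta'}(\pi_i)\le\bar N+2$, which implies (12). □

### C.4 LINEAR MDP SPECIALIZATION

*Proof of Corollary 4.4.* For every $u\ge\iota$, we construct a polynomial-time stochastic learner with $\mathcal O(dH\iota)$ runs, failure probability $\mathcal O(e^{-u})$, and
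$$N(\theta)\le\mathrm{poly}_\varepsilon(d,H,u)\min\{T^{1/\varepsilon},\Delta^{1-q}\}. \tag{19}$$
The corollary follows by taking $u=\log(1/\delta)+\mathcal O(1)$ and using this learner as both $\mathcal S$ and $\mathcal L$ in Theorem 4.3. The construction adapts Jin et al. (2020) and Wang et al. (2021). The gap argument follows Simchowitz & Jamieson (2019) and He et al. (2021).

**The Learner** Dividing the feedback by $100$, we may assume unit scale. Run the regression (4) with $u$ in place of $\iota$ in $\lambda$ and $b$, and let $\Omega_h:=I+\sum_i\phi_{i,h}\phi_{i,h}^\top$. Recompute the policy only when the determinant of $\Lambda$ or of some $\Omega_h$ has doubled since the last computation. This happens $\mathcal O(dH\iota)$ times.

To recompute, start from $V=0$ after the last layer and work backward with
$$Q(s,a):=\mathrm{clip}_{[-H,H]}\Big(\Big\langle\phi,\hat\theta+\Omega_h^{-1}\sum_i\phi_{i,h}V(s_{i,h+1})\Big\rangle-c\Big),\qquad V(s):=\min_aQ(s,a).$$
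Here $\phi=\phi(s,a)$ and $c=c_1+c_2$, with $c_1=b\|\phi\|_{\Lambda^{-1}}$ and $c_2=C_0Hd\sqrt u\,\|\phi\|_{\Omega_h^{-1}}$ for a large absolute constant $C_0$. The policy $\pi$ is greedy for $Q$.

**Optimism** We use Lemma D.4 of Jin et al. (2020). For a class of functions bounded by $H$ with sup-norm $1/T$-covering number $\mathsf N$, it gives, with probability $1-e^{-u}$ and uniformly over the class, the layers and time,
$$\Big\|\sum_i\phi_{i,h}\big(V(s_{i,h+1})-PV(s_{i,h},a_{i,h})\big)\Big\|_{\Omega_h^{-1}}^2=\mathcal O\big(H^2(du+\log\mathsf N)\big).$$
Our functions $V$ have the form $\mathrm{clip}(\min_a\{\langle\phi,v\rangle-\|A_1\phi\|-\|A_2\phi\|\})$. They are Lipschitz in $(v,A_1,A_2)$, whose norms are polynomial in $d,H,T,u$. So $\log\mathsf N=\mathcal O(d^2u)$. The ridge bias is at most $H\sqrt d\,\|\phi\|_{\Omega_h^{-1}}$.

Together with Lemma C.1, this places the inner product defining $Q$ within $c$ of $\langle\phi,\theta\rangle+PV$. Backward induction gives $Q\le Q^\star$ and $Q\ge\langle\phi,\theta\rangle+PV-2c$. Consequently, at every state,
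$$V^\pi(s)-V^\star(s)\le2\,\mathbb E^\pi\Big[\sum_{\text{remaining steps}}c\ \Big|\ s\Big]. \tag{20}$$

**Summing the Bonuses** A norm computed at the last update is at most $\sqrt2$ times its current value, because the determinants have at most doubled (Abbasi-Yadkori et al., 2011, Lemma 12). By (16) and the same determinant argument for $\Omega_h$, the sums of $c_1^q$ and $c_2^2$ over all visited pairs are at most $\mathrm{poly}_\varepsilon(d,H,u)$. Lemma D.2 extends these bounds to the sums of their conditional expectations. Hölder's inequality and (20) now give the $T^{1/\varepsilon}$ bound in (19).

For the gap bound, stop an episode at the first state $s$ where $\pi$ takes a suboptimal action. Then $H\,\mathrm{gap}_\theta(\pi)$ is the expectation of $V^\pi(s)-V^\star(s)$, counted as zero if there is no such state. At such a state this difference is at least $\Delta$, while steps with $c<\Delta/(4H)$ contribute at most $\Delta/2$ to (20). Hence
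$$H\,\mathrm{gap}_\theta(\pi)\le4\,\mathbb E^\pi\sum_hc\,\mathbb 1\Big\{c\ge\frac\Delta{4H}\Big\}\le8\,\mathbb E^\pi\sum_h\Big[\Big(\frac{8H}\Delta\Big)^{q-1}c_1^q+\frac{8H}\Delta\,c_2^2\Big].$$
Summing over episodes, and using $\Delta\le2H$ and $q\ge2$, completes the proof of (19). □

## D AUXILIARY LEMMAS

**Lemma D.1** (Bernstein's Inequality; Pinelis, 1994)**.** *Let $X_i$ be adapted vectors in a Euclidean space with $\|X_i\|\le c$ and $\sum_i\mathbb E[\|X_i\|^2\mid\text{past}]\le c^2$. For $u\ge1$, with probability at least $1-2e^{-u}$, all partial sums of $X_i-\mathbb E[X_i\mid\text{past}]$ have norm at most $3cu$.*

**Lemma D.2** (Matrix Chernoff Bound)**.** *Let $X_i$ be adapted $k\times k$ matrices with $0\preceq X_i\preceq cI$. Let $S_n$ and $\bar S_n$ be the partial sums of the $X_i$ and of their conditional means $\bar X_i$. With probability at least $1-2ke^{-u}$, for all $n$, $S_n\preceq2\bar S_n+2cuI$ and $\bar S_n\preceq2S_n+2cuI$.*

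*Proof.* Conditionally on the past, $\log\mathbb Ee^{X_i/c}\preceq2\bar X_i/c$ and $\log\mathbb Ee^{-X_i/c}\preceq-\bar X_i/(2c)$. By the Lieb-inequality argument of Tropp (2011), $\mathrm{tr}\exp((S_n-2\bar S_n)/c)$ and $\mathrm{tr}\exp((\bar S_n/2-S_n)/c)$ are supermartingales starting at $k$. Apply Ville's inequality to each. □

**Lemma D.3** (Shallow Cut)**.** *For invertible $D$ and $v\ne0$, the set $\{w\in z+D\mathbb B:\langle w-z,v\rangle\ge-\|D^\top v\|/(2d)\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(24d)}\mathrm{vol}(z+D\mathbb B)$.*

*Proof.* After an affine map, the set is $\{w\in\mathbb B:w_1\ge-\frac1{2d}\}$. With $c=1/(3d)$, it lies in the ellipsoid $\|w\|^2+c(w_1+\frac1{2d})(w_1-1)\le1$. Completing the square bounds the squared volume ratio by
$$\frac{(1+c/(2d)+c^2/4)^d}{1+c}\le\exp\Big(-\frac c2+\frac{(d+2)c^2}4\Big)\le e^{-1/(12d)}.\qquad\square$$

**Lemma D.4** (Log-concave Geometry)**.** *Let $F$ be affine, and let $X$ have density proportional to $e^F$ on a convex body $\mathcal X$, with mean $\mu$ and covariance $\Sigma$.*

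*(a) A half-space whose boundary contains a point $x$ with $|x-\mu|_\Sigma\le r$ has probability at most $1-1/e+r$. In particular, $|x-\mu|_\Sigma\le1/3$ implies $x\in\mathcal X$.*

*(b) If $\|\Sigma^{1/2}g\|\le1/2$, then $\log\mathbb Ee^{\langle g,X-\mu\rangle}\le4\|\Sigma^{1/2}g\|^2$.*

*(c) For $x\in\mathcal X$, $|x-\mu|_\Sigma\le2(F(\mu)-F(x))+7d$. Moreover, $\|\Sigma^{1/2}\nabla F\|\le11d$.*

*Proof.* A real log-concave variable $U$ with mean zero and variance one has density at most $1$, gives probability at least $1/e$ to each side of zero, and satisfies $\mathbb P(|U|>t)\le e^{1-t}$ (Lovász & Vempala, 2007, Section 5). The first two facts prove the half-space bound. A point outside $\mathcal X$ lies on the boundary of a half-space of probability one, which proves the rest of (a).

The tail bound gives $\mathbb E|U|^k\le e\,k!$. So $\mathbb Ee^{cU}\le1+c^2/2+e\sum_{k\ge3}|c|^k\le1+4c^2$ for $|c|\le1/2$, which proves (b).

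For (c), fix a unit vector $v$ and let $J(x')=\frac12\langle v,\Sigma^{-1/2}(x'-\mu)\rangle$. Use (b), restrict the integral to $(x+\mathcal X)/2\subseteq\mathcal X$, and apply Jensen's inequality:
$$e\ge\mathbb Ee^{J(X)}\ge2^{-d}e^{(F(x)+J(x))/2}\,\mathbb Ee^{(J(X)-F(X))/2}\ge2^{-d}e^{(F(x)+J(x)-F(\mu))/2}.$$
Taking logarithms and maximizing over $v$ proves the first claim. By (a), it applies to $x=\mu+\Sigma^{1/2}v/3$ for every unit $v$. This gives $\frac23\|\Sigma^{1/2}\nabla F\|\le7d$. □
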